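\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1 | #2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sample-Optimal Estimation of Pure-State \\ Trace Distance and Fidelity via SWAP Tests Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Wang and Zhang (\textit{ICALP} 2026) that $O(1/\varepsilon^2)$ samples and $O(n/\varepsilon^2)$ two-qubit gates suffice to estimate the trace distance and square root fidelity of two $n$-qubit pure states with additive error $\varepsilon$.
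For the trace distance, the ordinary SWAP test is already optimal.
For the fidelity, the sample bound follows from one expectation value and the fact that a spin is at least as long as its $z$-component.
The gate bound follows by running $O(1/\varepsilon^2)$ SWAP tests on random pairs of samples, which are reused between tests.
The proof needs no phase estimation, density matrix exponentiation, or representation theory.
\end{abstract}

\textbf{Keywords: quantum algorithms, sample complexity, trace distance, fidelity, SWAP test, total spin.}

\tableofcontents
\newpage

\section{Introduction}

How close two quantum states are is usually expressed by their trace distance or their (square root) fidelity.
For pure states $\ket{\varphi}$ and $\ket{\psi}$, these are
\begin{equation}
    \mathrm{T} = \sqrt{1-\lvert\braket{\varphi}{\psi}\rvert^2},
    \qquad
    \mathrm{F} = \lvert\braket{\varphi}{\psi}\rvert .
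\end{equation}
The standard tool for estimating them from samples is the SWAP test \cite{BBD+97,BCWdW01}, which rejects $\ket{\varphi}\ket{\psi}$ with probability $(1-\mathrm{F}^2)/2$.
Estimating this probability to accuracy $\Theta(\varepsilon^2)$ and taking square roots gives $\varepsilon$-estimates (estimates with additive error at most $\varepsilon$) of $\mathrm{T}$ and $\mathrm{F}$ from $O(1/\varepsilon^4)$ samples.

Wang and Zhang \cite{WZ26} lowered the cost to the optimal $O(1/\varepsilon^2)$ samples, with $O(n/\varepsilon^2)$ gates for $n$-qubit states, answering a question from \cite{Wan24}.
They diagonalize the product of the reflections about the two states and apply phase estimation \cite{Kit95} to it.
Each reflection is then simulated from samples by a \textit{samplizer}, built on density matrix exponentiation \cite{LMR14,KLL+17}.
The sample bound can also be reached through sample-to-query lifting or weak Schur sampling, with more gates (see Table~\ref{tab:cmp} and Section~\ref{sec:related}).
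This leads us to ask:
\begin{center}
    \textit{Does optimal estimation of $\mathrm{T}$ and $\mathrm{F}$ need anything beyond the SWAP test?}
\end{center}
It does not, as long as a sample may be tested more than once.
We prove the main theorem of Wang and Zhang \cite[Theorems 1.1 and 7.1 of the arXiv version]{WZ26}, including its gate count, in the following form.

\begin{theorem}[Theorem~\ref{thm:algo} restated] \label{thm:main}
For every $\varepsilon\in(0,1)$, the trace distance and square root fidelity of two unknown $n$-qubit pure states can both be $\varepsilon$-estimated, with probability at least $2/3$, from $O(1/\varepsilon^2)$ samples of each state.
The only quantum operations are $O(1/\varepsilon^2)$ SWAP tests, which take $O(n/\varepsilon^2)$ two-qubit gates in total.
\end{theorem}

\begin{table}[!htp]
\centering
\small
\caption{Routes to pure-state fidelity estimation.}
\label{tab:cmp}
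\begin{tabular}{llll}
\toprule
Source & Samples & Gates & Tools \\
\midrule
Folklore & $O(1/\varepsilon^4)$ & $O(n/\varepsilon^4)$ & SWAP test \\
\cite{WZ26} & $O(1/\varepsilon^2)$ & $O(n/\varepsilon^2)$ & Phase estimation, samplizer \\
\cite{FW25} & $O(1/\varepsilon^2)$ & $\widetilde O(\operatorname{poly}(n)/\varepsilon^8)$ & Amplitude estimation, lifting \\
Implicit in \cite{OW16,BOW19} & $O(1/\varepsilon^2)$ & $\operatorname{poly}(n,1/\varepsilon)$ & Weak Schur sampling \\
This paper & $O(1/\varepsilon^2)$ & $O(n/\varepsilon^2)$ & SWAP test \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization of this paper.}
Section~\ref{sec:techniques} outlines the argument and Section~\ref{sec:related} traces its ingredients to earlier work.
After the preliminaries in Section~\ref{sec:prelim}, Section~\ref{sec:spin} proves the sample bound, and Sections~\ref{sec:pool} and~\ref{sec:algo} add the gate bound.
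Section~\ref{sec:optimal} recalls the matching lower bound.

\section{Techniques} \label{sec:techniques}

\subsection{Fidelity as the length of a spin}

Two pure states lie in a two-dimensional space, so in the analysis each sample is a qubit.
In a suitable basis, the two Bloch vectors are $(\pm\mathrm{T},0,\mathrm{F})$.
Take $N/2$ samples of each state and measure the squared length $\lambda$ of their total spin.
On average, $\lambda$ equals $N^2\mathrm{F}^2+2N$.
The length $\sqrt{\lambda}$ is at least the $z$-component, which on average equals $N\mathrm{F}$.
These two facts force $\sqrt{\lambda}=N\mathrm{F}\pm O(\sqrt N)$ in mean square, for every value of $\mathrm{F}$ (Lemma~\ref{lem:spin}).

\subsection{Reading the length from SWAP tests}

SWAP tests do not change $\lambda$.
A pair that is rejected has spin zero, so discarding it does not change $\lambda$ either.
When $k$ samples remain, a test on a random pair rejects with probability roughly $(1-\lambda/k^2)/4$ (Lemma~\ref{lem:pool}).
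This suggests two stages.
\begin{enumerate}
    \item \textit{Shrink.} Test $O(N)$ random pairs and discard those rejected.
    While $k^2>2\lambda$, the rejection probability is at least $1/8$.
    There are only $N/2$ pairs to discard, so we soon have $k^2\le 2\lambda$.
    \item \textit{Count.} Test $O(N)$ more random pairs and discard nothing.
    The rejection rate gives $\lambda/k^2$ with error $O(1/\sqrt N)$.
    This ratio is now at least $1/2$, so taking its square root loses only a constant factor.
\end{enumerate}
The folklore estimator is expensive because it takes a square root near zero, and the first stage prevents this.

\section{Related Work} \label{sec:related}

Measuring total spin to compare two pure states is an established idea.
Fanizza, Rosati, Skotiniotis, Calsamiglia, and Giovannetti \cite{FRS+20} showed that this measurement is optimal for estimating $\mathrm{F}^2$, and found its asymptotic error using Clebsch--Gordan coefficients and Jacobi polynomials.
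The estimator in Lemma~\ref{lem:spin} is essentially the square root of theirs.
A sample bound uniform in $\mathrm{F}$ can be extracted from the variance computation of B\u{a}descu, O'Donnell, and Wright \cite{BOW19} for an average of swaps, which in our notation amounts to computing $\E\lambda^2$.
It also follows by applying the analysis of spectrum estimation by O'Donnell and Wright \cite{OW16} to the equal mixture of the two states, whose eigenvalues are $(1\pm\mathrm{F})/2$.
We borrow from \cite{OW16} the plan of pairing an upper bound on a second moment with a lower bound on a first moment.
Their lower bound is a majorization property of random Young diagrams, while ours is the inequality $X^2+Y^2+Z^2\succeq Z^2$.

Freedman, Hastings, and Shokrian Zini \cite{FHS21} observed that the rejection rate of random SWAP tests reveals the total spin.
Brahmachari, Hulse, Pfister, and Marvian \cite{BHPM25} showed that, if rejected pairs are discarded, then $O(N\log N)$ tests find the total spin of $N$ qubits exactly with high probability.
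Our counting stage comes from the first paper, and our shrinking stage and Lemma~\ref{lem:pool} come from the second.
What we add is the short proof of Lemma~\ref{lem:spin} and the switch from shrinking to counting after $O(N)$ tests.
The switch removes both the logarithm and the need for a convergence analysis.

Optimal estimators are now also known when only one of the states is pure, for fidelity \cite{FW25,LW26} and for trace distance \cite{LWY26}.
Those more general results start from query algorithms.

\section{Preliminaries} \label{sec:prelim}

\subsection{The SWAP test}

For two $n$-qubit registers $i$ and $j$, let $P_{ij}=(I-\mathrm{SWAP}_{ij})/2$.
The SWAP test is the projective measurement $\{I-P_{ij},P_{ij}\}$, and it \textit{rejects} on the outcome $P_{ij}$.
It takes two Hadamard gates, $n$ controlled swaps of qubits, and the measurement of one ancilla, hence $O(n)$ two-qubit gates.
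Both registers remain available afterwards.

\subsection{Square roots}

Write $w_+=\max\{w,0\}$.
For $\mu>0$ we have
$\lvert\sqrt{w_+}-\sqrt\mu\rvert=\lvert w_+-\mu\rvert/(\sqrt{w_+}+\sqrt\mu)\le\lvert w-\mu\rvert/\sqrt\mu$.
So a real random variable $W$ with mean $\mu>0$ satisfies
\begin{equation} \label{eq:sqrt}
    \E\bigl(\sqrt{W_+}-\sqrt{\mu}\bigr)^2\le\frac{\Var W}{\mu}.
\end{equation}

\subsection{Total spin}

Choose global phases so that $\braket{\varphi}{\psi}=\mathrm{F}$.
The vectors $\ket{\varphi}\pm\ket{\psi}$ are then orthogonal, so there are orthonormal $\ket{e_0},\ket{e_1}$ with
\begin{equation} \label{eq:basis}
    \ket{\varphi}=\sqrt{\tfrac{1+\mathrm{F}}{2}}\,\ket{e_0}+\sqrt{\tfrac{1-\mathrm{F}}{2}}\,\ket{e_1},
    \qquad
    \ket{\psi}=\sqrt{\tfrac{1+\mathrm{F}}{2}}\,\ket{e_0}-\sqrt{\tfrac{1-\mathrm{F}}{2}}\,\ket{e_1}.
\end{equation}
Regard $V=\operatorname{span}\{\ket{e_0},\ket{e_1}\}$ as a qubit.
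Its three Pauli operators have expectations $(\mathrm{T},0,\mathrm{F})$ in $\ket{\varphi}$ and $(-\mathrm{T},0,\mathrm{F})$ in $\ket{\psi}$.

For even $N$, consider $N$ registers in the state
$\ket{\Psi}=\ket{\varphi}^{\otimes N/2}\ket{\psi}^{\otimes N/2}$.
For a set $A$ of $k$ registers, define the observable
\begin{equation} \label{eq:L-swap}
    L_A=k(k+2)I-8\sum_{\{i,j\}\subseteq A}P_{ij},
\end{equation}
where the sum is over the $\binom k2$ pairs in $A$.
It does not depend on the unknown states.
The space $V^{\otimes N}$ contains $\ket{\Psi}$ and is preserved by all swaps, so the whole analysis takes place inside it.
There, let $X_A=\sum_{i\in A}X_i$ be the sum of the Pauli $X$ operators, and define $Y_A$ and $Z_A$ likewise.
The two-qubit identity $X_iX_j+Y_iY_j+Z_iZ_j=2\,\mathrm{SWAP}_{ij}-I=I-4P_{ij}$ gives
\begin{equation} \label{eq:L-spin}
    X_A^2+Y_A^2+Z_A^2=3kI+2\sum_{\{i,j\}\subseteq A}(I-4P_{ij})=L_A .
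\end{equation}
We omit the subscript $A$ when it is the set of all $N$ registers.

\section{Estimation with Total Spin} \label{sec:spin}

This section proves the sample bound, beginning with the fidelity.

\begin{lemma} \label{lem:spin}
The outcome $\lambda$ of measuring $L$ on $\ket{\Psi}$ is nonnegative, and $\E(\sqrt{\lambda}/N-\mathrm{F})^2\le 2/N$.
\end{lemma}

\begin{proof}
In the product state $\ket{\Psi}$, the observables $X,Y,Z$ have means $0,0,N\mathrm{F}$.
Each register contributes $(1-\mathrm{T}^2)+1+(1-\mathrm{F}^2)=2$ to the sum of their variances.
Hence $\E\lambda=N^2\mathrm{F}^2+2N$ by \eqref{eq:L-spin}.

Since $Z$ commutes with every swap, it commutes with $L$ and can be measured jointly with it.
Its outcome $z$ satisfies $z^2\le\lambda$, because $L-Z^2=X^2+Y^2\succeq0$.
Therefore $\E\sqrt\lambda\ge\E z=N\mathrm{F}$, and
\[
    \E\bigl(\sqrt\lambda-N\mathrm{F}\bigr)^2
    =\E\lambda-2N\mathrm{F}\,\E\sqrt\lambda+N^2\mathrm{F}^2
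    \le\E\lambda-N^2\mathrm{F}^2=2N. \qedhere
\]
\end{proof}

For the trace distance, the folklore estimator suffices, for the familiar reason that a rare event has small variance.

\begin{lemma} \label{lem:trace}
Let $g$ be the fraction of rejections in $N$ SWAP tests on fresh copies of $\ket{\varphi}\ket{\psi}$.
Then $\E(\sqrt{2g}-\mathrm{T})^2\le2/N$.
\end{lemma}

\begin{proof}
Each test rejects with probability $\mathrm{T}^2/2$, so $2g$ has mean $\mathrm{T}^2$ and variance at most $2\mathrm{T}^2/N$.
If $\mathrm{T}>0$, apply \eqref{eq:sqrt}.
If $\mathrm{T}=0$, then $g=0$.
\end{proof}

\begin{corollary} \label{cor:samples}
With $O(1/\varepsilon^2)$ samples, both $\mathrm{T}$ and $\mathrm{F}$ can be $\varepsilon$-estimated with probability at least $2/3$.
\end{corollary}

\begin{proof}
Take $N=2\lceil6/\varepsilon^2\rceil$.
By Markov's inequality, each of the two estimates above errs by more than $\varepsilon$ with probability at most $2/(N\varepsilon^2)\le1/6$.
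\end{proof}

Corollary~\ref{cor:samples} is all of \cite[Theorem 1.1]{WZ26}.
It remains to obtain the gate count of \cite[Theorem 7.1]{WZ26}.

\section{SWAP Tests on a Pool of Samples} \label{sec:pool}

We keep a \textit{pool} of registers, which initially holds all $N$ of them, and apply SWAP tests to pairs in the pool.
A pair may be removed from the pool only immediately after its test rejects.
The next lemma is \cite[Eq.~(18)]{BHPM25} in our notation, and we prove it directly.

\begin{lemma} \label{lem:pool}
Suppose the initial state is an eigenvector of $L$ in $V^{\otimes N}$ with eigenvalue $\lambda$.
Condition on any history of tests and removals that leaves $k$ registers in the pool.
If $k=0$, then $\lambda=0$.
Otherwise, a test on a uniformly random pair from the pool rejects with probability
\begin{equation} \label{eq:pk}
    p_k=\frac{k(k+2)-\lambda}{4k(k-1)}.
\end{equation}
\end{lemma}

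\begin{proof}
Let $A$ be the pool and $\ket{\chi}$ the current state of all $N$ registers.
Since $L$ is invariant under permutations of the registers, it commutes with every $P_{ij}$, and so $L\ket{\chi}=\lambda\ket{\chi}$.

Each removed pair is in the only antisymmetric state of $V\otimes V$, the singlet, which is annihilated by $X_i+X_j$, $Y_i+Y_j$, and $Z_i+Z_j$.
Thus, if $\ket{s}$ is the product of these singlets, then $X(\ket{s}\otimes\ket{v})=\ket{s}\otimes X_A\ket{v}$ for every vector $\ket{v}$ of the pool, and likewise for $Y$ and $Z$.
By \eqref{eq:L-spin}, $L_A\ket{\chi}=L\ket{\chi}=\lambda\ket{\chi}$.
Now \eqref{eq:L-swap} gives
\[
    8\sum_{\{i,j\}\subseteq A}\bra{\chi}P_{ij}\ket{\chi}=k(k+2)-\lambda .
\]
For $k=0$ this reads $\lambda=0$.
Otherwise $k\ge2$, as $k$ is even, and we divide by $8\binom k2$.
\end{proof}

\section{The Algorithm} \label{sec:algo}

Algorithm~\ref{algo} replaces the measurement of $L$ by the two stages of Section~\ref{sec:techniques}.
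The constants are not optimized.

\begin{algorithm}[!htp]
\caption{Trace distance and fidelity from SWAP tests.}
\label{algo}
\begin{algorithmic}[1]
\Require Samples of $\ket{\varphi}$ and $\ket{\psi}$, and $\varepsilon\in(0,1)$.
\Ensure Estimates $\widetilde{\mathrm{T}}$ and $\widetilde{\mathrm{F}}$.
\State $N\coloneqq2\lceil40/\varepsilon^2\rceil$.
\State Test $N$ fresh copies of $\ket{\varphi}\ket{\psi}$, and let $g$ be the fraction of rejections.
\State Form a pool of $N/2$ fresh samples of each state.
\State \textit{Shrink.} In each of $40N$ rounds, if the pool is nonempty, test a uniformly random pair from it and remove the pair if the test rejects. Let $k$ be the final size of the pool.
\State \textit{Count.} If $k=0$, let $W\coloneqq0$. Otherwise, test $4N$ independent uniformly random pairs from the pool, removing none. Let $f$ be the fraction of rejections and $W\coloneqq k(k+2)-4k(k-1)f$.
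\State \Return $\widetilde{\mathrm{T}}\coloneqq\sqrt{2g}$ and $\widetilde{\mathrm{F}}\coloneqq\sqrt{W_+}/N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:algo}
For all $n$-qubit pure states $\ket{\varphi},\ket{\psi}$ and all $\varepsilon\in(0,1)$, the output of Algorithm~\ref{algo} satisfies both
$\lvert\widetilde{\mathrm{T}}-\mathrm{T}\rvert\le\varepsilon$ and $\lvert\widetilde{\mathrm{F}}-\mathrm{F}\rvert\le\varepsilon$
with probability at least $2/3$.
The algorithm uses $O(1/\varepsilon^2)$ samples, $O(1/\varepsilon^2)$ SWAP tests, and $O(n/\varepsilon^2)$ two-qubit gates.
\end{theorem}

\begin{proof}
\textbf{Correctness.}
Since $L$ commutes with every test on the pool, measuring it as soon as the pool is formed would not change the distribution of the output.
Suppose that this is done, and condition on the outcome $\lambda\ge0$, so that Lemma~\ref{lem:pool} applies.

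\textit{Shrinking.}
Let $\beta$ be the probability that the final size satisfies $k^2>2\lambda$.
The pool never grows, so each round starts from a size $\ell$ with $\ell^2>2\lambda$ with probability at least $\beta$.
For such $\ell$, \eqref{eq:pk} gives $p_\ell\ge(\ell^2/2)/(4\ell^2)=1/8$.
The expected number of removed pairs is therefore at least $40N\beta/8$.
At most $N/2$ pairs can be removed, so $\beta\le1/10$.

\textit{Counting.}
Condition also on a shrinking stage that ends with $k^2\le2\lambda$.
If $k=0$, then $W=\lambda=0$.
Otherwise $\lambda>0$, and each of the $4N$ tests rejects with probability $p_k$ whatever the earlier outcomes were.
The outcomes are thus independent, so $\E W=\lambda$ and $\Var W\le16k^4\cdot\frac{1}{16N}=k^4/N$.
By \eqref{eq:sqrt},
\begin{equation} \label{eq:count}
    \E\Bigl(\widetilde{\mathrm{F}}-\frac{\sqrt\lambda}{N}\Bigr)^2
    \le\frac{k^4}{N^3\lambda}\le\frac{2k^2}{N^3}\le\frac2N .
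\end{equation}

\textit{Total error.}
Since $N\varepsilon^2\ge80$, a quantity with mean square at most $2/N$ exceeds $\varepsilon/2$ in absolute value with probability at most $1/10$, and exceeds $\varepsilon$ with probability at most $1/40$.
Apply the first bound to \eqref{eq:count} and to Lemma~\ref{lem:spin}, and the second to Lemma~\ref{lem:trace}.
Together with $\beta\le1/10$, and averaging over $\lambda$, the failure probability is at most $\frac3{10}+\frac1{40}<\frac13$.

\textbf{Complexity.}
The algorithm takes $3N/2$ samples of each state and runs at most $45N$ SWAP tests, each with $O(n)$ two-qubit gates.
\end{proof}

\begin{remark} \label{rem:model}
Algorithm~\ref{algo} stores $N$ samples at once and uses earlier outcomes to decide which pair to test, at a classical cost of $O(1)$ operations on register indices per test.
The circuit of \cite{WZ26} consumes its samples one at a time and is fixed in advance.
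Appendix~\ref{app:fixed} gives a separate short argument for readers who want the same sample and gate bounds from a fixed circuit.
\end{remark}

\section{Optimality} \label{sec:optimal}

The matching lower bound is known \cite{ALL22,Wan24}.
We include the usual two-point argument.

\begin{theorem}
For $\varepsilon\in(0,1/4]$, any $\varepsilon$-estimator of $\mathrm{T}$ or of $\mathrm{F}$ that succeeds with probability at least $2/3$ needs $\Omega(1/\varepsilon^2)$ samples, even for $n=1$.
\end{theorem}

\begin{proof}
Let $\delta=\arcsin(2\varepsilon)$, $\ket{\varphi}=\ket{0}$, and
$\ket{\psi_\pm}=\cos(\frac\pi4\pm\delta)\ket{0}+\sin(\frac\pi4\pm\delta)\ket{1}$.
Changing the sign changes each of $\mathrm{T}$ and $\mathrm{F}$ by $\sqrt2\sin\delta>2\varepsilon$.
An estimator with $m$ samples therefore tells $\ket{\psi_+}^{\otimes m}$ from $\ket{\psi_-}^{\otimes m}$ with probability at least $2/3$.
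This requires their trace distance to be at least $1/3$ \cite{Hel67}, so
\[
    \tfrac13\le\sqrt{1-\cos^{2m}(2\delta)}\le\sqrt m\,\sin(2\delta)\le4\varepsilon\sqrt m. \qedhere
\]
\end{proof}

\section{Conclusion}

The optimal sample complexity of pure-state trace distance and fidelity estimation follows from two mean-square bounds of a few lines each, and a linear number of SWAP tests attains it.
The samplizer of \cite{WZ26} is a general tool with other uses, but this application does not depend on it.
We end with two questions.
\begin{enumerate}
    \item Do $O(1/\varepsilon^2)$ SWAP tests suffice for the fidelity when one state is mixed? The reduction to qubits is no longer available there.
    \item How many SWAP tests are needed for two pure states if all the tested pairs must be chosen in advance?
\end{enumerate}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{BCWdW01}

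\bibitem[ALL22]{ALL22}
A.~Anshu, Z.~Landau, and Y.~Liu.
Distributed quantum inner product estimation.
In \textit{STOC}, pages 44--51, 2022.

\bibitem[BBD$^+$97]{BBD+97}
A.~Barenco, A.~Berthiaume, D.~Deutsch, A.~Ekert, R.~Jozsa, and C.~Macchiavello.
Stabilization of quantum computations by symmetrization.
\textit{SIAM Journal on Computing}, 26(5):1541--1557, 1997.

\bibitem[BCWdW01]{BCWdW01}
H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf.
Quantum fingerprinting.
\textit{Physical Review Letters}, 87:167902, 2001.

\bibitem[BHMT02]{BHMT02}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
\textit{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[BHPM25]{BHPM25}
S.~Brahmachari, A.~Hulse, H.~D. Pfister, and I.~Marvian.
Optimal qubit purification and unitary Schur sampling via random SWAP tests.
arXiv:2508.05046, 2025.

\bibitem[BOW19]{BOW19}
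C.~B\u{a}descu, R.~O'Donnell, and J.~Wright.
Quantum state certification.
In \textit{STOC}, pages 503--514, 2019.

\bibitem[FHS21]{FHS21}
M.~H. Freedman, M.~B. Hastings, and M.~Shokrian Zini.
Symmetry protected quantum computation.
\textit{Quantum}, 5:554, 2021. arXiv:2105.04649.

\bibitem[FRS$^+$20]{FRS+20}
M.~Fanizza, M.~Rosati, M.~Skotiniotis, J.~Calsamiglia, and V.~Giovannetti.
Beyond the swap test: optimal estimation of quantum state overlap.
\textit{Physical Review Letters}, 124:060503, 2020. arXiv:1906.10639.

\bibitem[FW25]{FW25}
W.~Fang and Q.~Wang.
Query-optimal and sample-optimal quantum algorithms for estimating fidelity to a pure state.
arXiv:2506.23650. Preliminary version in \textit{ESA}, 2025.

\bibitem[Hel67]{Hel67}
C.~W. Helstrom.
Detection theory and quantum mechanics.
\textit{Information and Control}, 10(3):254--291, 1967.

\bibitem[Kit95]{Kit95}
A.~Yu. Kitaev.
Quantum measurements and the Abelian stabilizer problem.
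arXiv:quant-ph/9511026, 1995.

\bibitem[KLL$^+$17]{KLL+17}
S.~Kimmel, C.~Y.-Y. Lin, G.~H. Low, M.~Ozols, and T.~J. Yoder.
Hamiltonian simulation with optimal sample complexity.
\textit{npj Quantum Information}, 3:13, 2017.

\bibitem[LMR14]{LMR14}
S.~Lloyd, M.~Mohseni, and P.~Rebentrost.
Quantum principal component analysis.
\textit{Nature Physics}, 10(9):631--633, 2014.

\bibitem[LW26]{LW26}
Y.~Liu and Q.~Wang.
Optimal fidelity estimation when one state is pure via algorithmic Uhlmann transform.
arXiv:2608.10674, 2026.

\bibitem[LWY26]{LWY26}
Y.~Liu, Q.~Wang, and Z.~Yu.
On estimating operator norm distance, with optimal trace distance estimation when one state is pure.
In \textit{ESA}, 2026. arXiv:2607.03905.

\bibitem[OW16]{OW16}
R.~O'Donnell and J.~Wright.
Efficient quantum tomography.
In \textit{STOC}, pages 899--912, 2016.

\bibitem[Wan24]{Wan24}
Q.~Wang.
Optimal trace distance and fidelity estimations for pure quantum states.
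\textit{IEEE Transactions on Information Theory}, 70(12):8791--8805, 2024.

\bibitem[WZ26]{WZ26}
Q.~Wang and Z.~Zhang.
Sample-optimal quantum estimators for pure-state trace distance and fidelity via samplizer.
In \textit{ICALP}, volume 374 of \textit{LIPIcs}, article 154, 2026. arXiv:2410.21201.

\end{thebibliography}

\appendix

\section{A Circuit Fixed in Advance} \label{app:fixed}

Nothing in the proof of Theorem~\ref{thm:main} depends on this appendix.
The trace distance estimator of Lemma~\ref{lem:trace} is already a fixed circuit, so we treat only the fidelity.
The circuit below is the principal component analysis of Lloyd, Mohseni, and Rebentrost \cite{LMR14}, applied to
$\rho=(\ket{\varphi}\bra{\varphi}+\ket{\psi}\bra{\psi})/2$ and analyzed through a single inner product.
We use one standard fact \cite[Theorem 11]{BHMT02}: if $M>2$ and $q\in[0,1/2]$, then measuring
$M^{-1/2}\sum_{x=0}^{M-1}e^{2\pi ixq}\ket{x}$ in the Fourier basis gives $y\in\{0,\dots,M-1\}$ with $\lvert y/M-q\rvert\le1/M$, with probability at least $8/\pi^2$.

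\begin{proposition}
A circuit depending only on $n$ and $\varepsilon$, with all measurements at the end, $\varepsilon$-estimates $\mathrm{F}$ with probability at least $3/4$ using $O(1/\varepsilon^2)$ samples and $O(n/\varepsilon^2)$ two-qubit gates.
\end{proposition}

\begin{proof}
Let $M$ be the power of two in $[4/\varepsilon,8/\varepsilon)$, and let $K=4000M$ and $\theta=2\pi/K$.
Take a \textit{probe} in state $\ket{\varphi}$, a \textit{clock} in state $M^{-1/2}\sum_{x=0}^{M-1}\ket{x}$, and $(M-1)K$ \textit{helpers}.
Each helper is prepared by a controlled swap in the state
$\ket{h}=(\ket{0}\ket{\varphi}\ket{\psi}+\ket{1}\ket{\psi}\ket{\varphi})/\sqrt2$, whose middle register has reduced state $\rho$.
Let $P$ be the antisymmetric projector on the probe and this middle register.
The clock qubit of weight $2^j$ controls $2^jK$ gates $e^{i\theta P}=I+(e^{i\theta}-1)P$, each with its own helper.
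Then measure the clock in the Fourier basis, obtaining $y$, and output $\lvert4y/M-1\rvert$.

\textbf{Correctness.}
As an operator on the probe, $\bra{h}P\ket{h}=(I-\rho)/2$.
By \eqref{eq:basis}, it has eigenvectors $\ket{e_0},\ket{e_1}$ with eigenvalues $q_0=(1-\mathrm{F})/4$ and $q_1=(1+\mathrm{F})/4$.
Note that $\lvert4q_b-1\rvert=\mathrm{F}$ for both $b$.
Compare the state $\ket{\Omega}$ before the measurement with
\[
    \ket{\Omega'}=\frac1{\sqrt M}\sum_{x,b}\braket{e_b}{\varphi}\,e^{2\pi ixq_b}\ket{x}\ket{e_b}\ket{h}^{\otimes(M-1)K},
\]
on which the output is within $4/M\le\varepsilon$ of $\mathrm{F}$ with probability at least $8/\pi^2$.
Clock value $x$ activates $xK$ gates with distinct helpers, so $\braket{\Omega'}{\Omega}$ is the average, with weights $\lvert\braket{e_b}{\varphi}\rvert^2/M$, of
\[
    e^{-2\pi ixq_b}\bigl(1-q_b+q_be^{i\theta}\bigr)^{xK}=\E\,e^{i\theta(B-\E B)},
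    \qquad B\sim\operatorname{Binomial}(xK,q_b).
\]
Since $\cos u\ge1-u^2/2$ and $\Var B\le MK/4$, each term has real part at least $1-\theta^2MK/8=1-\pi^2/8000$.
The two states are thus within trace distance $\pi/\sqrt{4000}<0.05$, and the circuit succeeds with probability at least $8/\pi^2-0.05>3/4$.

\textbf{Complexity.}
There are $O(1/\varepsilon^2)$ helpers.
Each controlled $e^{i\theta P}$ takes $O(n)$ gates: run the SWAP test circuit without measuring, apply a controlled phase between its ancilla and the clock qubit, and undo the circuit.
The Fourier transform adds $O(\log^2M)$ gates.
\end{proof}

\end{document}
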